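# The Nested Mean-Field Sinkhorn Algorithm on the Torus Has Worst-Case Stability Threshold $\sigma^{d-1}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field Sinkhorn algorithm of Eldesoukey, Chen and Halder computes Schrödinger bridges of interacting diffusions by nesting a reaction update inside a density update. Its local convergence is known under stability hypotheses that are expected to hold for weak interaction. We determine how weak the interaction must be. We work on the $d$-dimensional torus, with small noise $\sigma$, smooth positive marginals, and potential $W=\beta\overline W$ for any fixed smooth, even, nonconstant $\overline W$. If $\beta\le c\,\sigma^{d-1}/\log(1/\sigma)$, the algorithm converges locally for all marginals. For $d\ge2$, we construct $\sigma$-dependent marginals and $\beta\le C\sigma^{d-1}\log^{(d+1)/2}(1/\sigma)$ for which the bridge is unique but is an unstable fixed point of both loops, with or without damping. The undamped algorithm remains unstable when the reaction loop is cut to any fixed number $n\ge2$ of passes. With a single pass, it converges from every smooth initial guess, provided $\max W-\min W<1$ and $\sigma$ is small.

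## I. Introduction

**The problem.** Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $\varepsilon=\sigma^2/2$. The mean-field Schrödinger bridge (MFSB) problem is

$$
\begin{aligned}
&\underset{u,p}{\text{minimize}}\quad \frac12\int_0^1\!\!\int_{\mathbb T}|u_t|^2p_t\,dx\,dt\\
&\text{subject to}\quad \partial_tp+\nabla\!\cdot\!\big(p(\sigma u-\sigma^2\nabla W*p)\big)=\varepsilon\Delta p,\qquad p_0=p_{\rm in},\quad p_1=p_{\rm fin}.
\end{aligned}\tag{1}
$$

Here $p$ is the marginal flow of a weak solution of the controlled diffusion. The factor $\sigma^2$ in front of $W$ is the scaling used in [1]. We assume throughout:

- **A1** $W=\beta\overline W$, where $\beta>0$ and $\overline W\in C^\infty(\mathbb T)$ is even and nonconstant.
- **A2** The densities $p_{\rm in},p_{\rm fin}$ are smooth and strictly positive.

Algorithm 1 of Eldesoukey, Chen and Halder [1] has three loops. A Sinkhorn loop solves a linear Schrödinger system, a *reaction loop* updates its zeroth-order coefficients, and a *density loop* updates $p$. We ask how large $\beta$ can be if this algorithm is to be locally stable for all marginals.

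**Related works.** Backhoff et al. [2] proved existence of the MFSB and derived its optimality system. Chen [3] computed it by a proximal method on path space.

The closest result to ours is [1, Theorems 1–3], which gives local convergence of the nested algorithm on a bounded domain. It assumes Lipschitz bounds on the endpoint potentials (B3 and H1 there) with small enough constants, and does not estimate these constants. The analysis of damping is left open. Related nested schemes for kinetic models appear in [4], [5], and a neural solver appears in [6]. We use the torus so that no spatial boundary data are needed.

For noninteracting bridges, stability with respect to the marginals is studied in [7]–[9]. We need a dynamic estimate, on the probability flux created by a change of marginals, and prove it directly. The proof borrows two classical ideas: bounding an electrical current across the level sets of its voltage [10], and Minty's coordinate $x+y$, used for entropic transport in [11].

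**Motivation.** Density steering often involves small noise and multimodal marginals. There, the Hilbert-metric estimates of [12] lose a factor $e^{C/\sigma^2}$, whereas problem (1) has a unique solution for $\beta$ up to order $1/\sigma$ (Proposition 1). One might therefore hope that a finer analysis would give the algorithm a noise-independent range of $\beta$. For $d\ge2$, we show that it cannot.

**Contributions.** Under A1–A2, with the Sinkhorn loop run to convergence, we prove the following.

- The algorithm converges locally for $\beta\le c\,\sigma^{d-1}/\log(1/\sigma)$, with no further stability hypothesis (Theorem 1).
- With one reaction pass per density update, it converges globally in a range of $\beta$ that does not shrink as $\sigma\to0$ (Theorem 2).
- With two or more passes, the exponent $d-1$ is optimal in the worst case over marginals, for every $\overline W$. For $d\ge2$, damping does not improve this exponent for the fully nested algorithm (Theorem 3 and Corollary 1).

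Except in Section II and Theorem 2, we take $\sigma\le1/3$ and write $\ell=\log(1/\sigma)$. Constants $c,C$ depend only on $d$ and $\overline W$. We set $\operatorname{osc}g=\max g-\min g$ and $[g]_p=g-\int gp$. The Hilbert metric is $d_H(f,f')=\operatorname{osc}\log(f/f')$, taken uniformly in time for trajectories.

## II. Conditions for Optimality

For potentials $U,\hat U\in C([0,1];C^1(\mathbb T))$, consider

$$
\partial_tf+\varepsilon\Delta f=Uf,\qquad -\partial_t\hat f+\varepsilon\Delta\hat f=\hat U\hat f,\qquad f_0\hat f_0\propto p_{\rm in},\quad f_1\hat f_1\propto p_{\rm fin}.\tag{2}
$$

By Birkhoff's theorem, an integral operator whose kernel lies between two positive constants is a strict contraction for $d_H$; see [12]. Hence (2) has a positive solution, unique up to constant factors, and the Sinkhorn loop converges to it.

For fixed $\sigma$, this solution is Lipschitz in $(U,\hat U)$ on bounded sets, from the uniform norm to $d_H$. Indeed, the contraction ratio is uniform on such sets, and a change of size $s$ in the potentials multiplies the kernels by factors in $[e^{-s},e^s]$.

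If $U=\hat U$, the normalized product $f\hat f$ is the marginal flow of the Markov law

$$
dP\propto\hat f_0(X_0)\,e^{-\int_0^1U_t(X_t)dt}\,f_1(X_1)\,dR,\tag{3}
$$

where $R$ is stationary Brownian motion with generator $\varepsilon\Delta$. The drift of $P$ is $\sigma^2\nabla\log f$. Define

$$
\mathcal U(p,q)=\varepsilon|\nabla W*p|^2-2\varepsilon\Delta W*p-2\varepsilon W*\nabla\!\cdot\!(p\,\nabla W*q),\qquad \mathcal U(p)=\mathcal U(p,p).\tag{4}
$$

With $D(p,q)=\sup_t\|p_t-q_t\|_1$ and $L=\sigma^2(\|\Delta W\|_\infty+3\|\nabla W\|_\infty^2)$, we have

$$
\|\mathcal U(p,q)-\mathcal U(p',q')\|_\infty\le L\max\{D(p,p'),D(q,q')\}.\tag{5}
$$

The next statement combines the path-space viewpoint of [2], [3] with Pinsker's inequality.

**Proposition 1.** *If $L<1$, exactly one flow $p^\star$ is the normalized product of the solution of (2) with $U=\hat U=\mathcal U(p^\star)$. Together with $u^\star=\sigma\nabla(\log f+W*p^\star)$, it is the unique solution of (1).*

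*Proof.* Let $P,P'$ be the laws (3) for potentials $U,U'$ and the prescribed marginals, with flows $p,p'$. Pinsker's inequality gives

$$
D(p,p')^2\le{\rm KL}(P|P')+{\rm KL}(P'|P)=\iint(U'-U)(p-p')\le\|U-U'\|_\infty D(p,p').
$$

By (5), the map sending $p$ to the flow with potential $\mathcal U(p)$ is a contraction. Let $p^\star$ be its fixed point and $P$ the associated law.

Let $(u,q)$ be admissible with finite cost and path law $P'$, and put $V=W*q$. Girsanov's theorem gives
$${\rm KL}(P'|R)=\tfrac12\iint|u-\sigma\nabla V|^2q+\text{const}.$$
The constraint in (1) gives
$$
\frac{d}{dt}\,\frac12\int Vq=\int\big(\sigma u\cdot\nabla V-2\varepsilon|\nabla V|^2+\varepsilon\Delta V\big)q .
$$
Thus the cost is ${\rm KL}(P'|R)+\mathcal F(q)+\text{const}$, where $\mathcal F(q)=\varepsilon\iint(|\nabla V|^2-\Delta V)q$. The first variation of $\mathcal F$ is $\mathcal U$. The excess cost over $(u^\star,p^\star)$ is therefore

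$$
{\rm KL}(P'|P)+\mathcal F(q)-\mathcal F(p^\star)-\iint\mathcal U(p^\star)(q-p^\star)\ \ge\ {\rm KL}(P'|P)-\tfrac L2D(q,p^\star)^2.
$$

By Pinsker's inequality, this is at least $(1-L)\,{\rm KL}(P'|P)$. ∎

## III. Schrödinger System and the Nested Iteration

### A. Hopf-Cole Form of the Algorithm

The state of the algorithm is a pair $(p,\Psi)$. Here $p$ is a continuous positive density flow with the prescribed endpoints. The logarithmic potentials $\Psi=(\psi,\hat\psi)$ lie in the Banach space $\mathsf E$ of pairs in $C([0,1];C^1(\mathbb T))$, modulo functions of time. The $C^1$ norm is needed because the algorithm uses $\nabla\Psi$.

Put $V=W*p$ and $K_p\psi=-2\varepsilon W*\nabla\cdot(p\nabla\psi)$. This is $\sigma^2Q(e^\psi,p)$ in the notation of [1]. One *pass* of the reaction loop solves

$$
\begin{aligned}
\partial_t\varphi-2\varepsilon\nabla V\!\cdot\!\nabla\varphi+\varepsilon\Delta\varphi&=(K_p\psi)\varphi,&\varphi_0\hat\varphi_0&\propto p_{\rm in}e^{2V_0},\\
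-\partial_t\hat\varphi-2\varepsilon\nabla V\!\cdot\!\nabla\hat\varphi+\varepsilon\Delta\hat\varphi&=(K_p\hat\psi)\hat\varphi,&\varphi_1\hat\varphi_1&\propto p_{\rm fin}e^{2V_1},
\end{aligned}\tag{6}
$$

and returns $\mathcal G_p(\Psi)=(\log\varphi,\log\hat\varphi)$. A density step with $n$ passes ($n=N_2+1$ in [1]) is

$$
\Phi_n(p,\Psi)=(p^+,\Psi^+),\qquad\Psi^+=\mathcal G_p^n(\Psi),\qquad p^+\propto e^{\psi^++\hat\psi^+-2V}.\tag{7}
$$

For $n=\infty$, $\Psi^+$ is the fixed point of $\mathcal G_p$ near the solution. The implicit function theorem defines it whenever $I-D\mathcal G_{p^\star}$ is invertible there. In this case $p\mapsto p^+$ is the map $\mathcal C$ of [1, Theorem 1].

The coefficients of (6) are smooth in $x$ and depend polynomially on $(p,\Psi)$. By parabolic regularity and the implicit function theorem for the Sinkhorn contraction, $(p,\Psi)\mapsto\mathcal G_p(\Psi)$ is smooth with values in $C^1([0,1];C^k)$ for every $k$. In particular, its derivative is compact as a map into $\mathsf E$.

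If $p$ is $C^1$ in time, multiplying $\varphi,\hat\varphi$ by $e^{-V}$ turns (6) into (2) with potentials

$$
\begin{aligned}
U^+&=K_p\psi-\partial_tV-\varepsilon\Delta V+\varepsilon|\nabla V|^2,\\
\hat U^+&=K_p\hat\psi+\partial_tV-\varepsilon\Delta V+\varepsilon|\nabla V|^2.
\end{aligned}\tag{8}
$$

Suppose that $p\propto f\hat f$ itself comes from (2), with potentials $U,\hat U$. Differentiating the product gives

$$
\partial_tp-p[U-\hat U]_p=\varepsilon\Delta p-2\varepsilon\nabla\!\cdot\!(p\nabla\log f)=-\varepsilon\Delta p+2\varepsilon\nabla\!\cdot\!(p\nabla\log\hat f).\tag{9}
$$

Substitution in (8) yields

$$
\begin{aligned}
U^+&=K_p(\psi-\log f-V)+\mathcal U(p)-W*(p[U-\hat U]_p),\\
\hat U^+&=K_p(\hat\psi-\log\hat f-V)+\mathcal U(p)+W*(p[U-\hat U]_p).
\end{aligned}\tag{10}
$$

In particular, the flow $p^\star$ and $\Psi^\star=(\log f+W*p^\star,\log\hat f+W*p^\star)$ form a fixed point of the algorithm.

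### B. Linearized Algorithm

All derivatives are taken at $(p^\star,\Psi^\star)$. Write $p=p^\star$, let $K=K_p$ act componentwise, and let $\mathbb E$ refer to the law $P$ of Proposition 1.

A perturbation $\gamma=(g,\hat g)\in\mathsf E$ of the potentials in (2) changes $(\log f,\log\hat f)$ to first order by $\mathcal S\gamma=(a,\hat a)$, where

$$
(\partial_t+\varepsilon\Delta+2\varepsilon\nabla\log f\cdot\nabla)a=g,\qquad(-\partial_t+\varepsilon\Delta+2\varepsilon\nabla\log\hat f\cdot\nabla)\hat a=\hat g,
$$

and $a+\hat a$ is constant at $t=0,1$. Clearly $\mathcal S$ is injective. We choose representatives with $\int g_tp_t=\int\hat g_tp_t=0$. Then

$$
a_t=\mathbb E\Big[a_1(X_1)-\int_t^1g\,\Big|\,X_t\Big],\qquad\hat a_t=\mathbb E\Big[\hat a_0(X_0)-\int_0^t\hat g\,\Big|\,X_t\Big],\tag{11}
$$

where the integrals are taken along the path. After adjusting a constant, $Z=a_1(X_1)+\hat a_0(X_0)$ satisfies

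$$
\mathbb E[Z|X_0]=\mathbb E\Big[\int_0^1g\,\Big|\,X_0\Big],\qquad\mathbb E[Z|X_1]=\mathbb E\Big[\int_0^1\hat g\,\Big|\,X_1\Big].\tag{12}
$$

The density changes by $\rho=\mathcal M\gamma:=p[a+\hat a]_p$. With $k=W*(p[g-\hat g]_p)$, define

$$
\mathcal T=K\mathcal S,\qquad\mathcal V\gamma=(W*\rho,W*\rho),\qquad\mathcal N\gamma=\big(\mathcal U'(p)\rho-k,\ \mathcal U'(p)\rho+k\big).
$$

For $\lambda\ne0$, set

$$
\begin{gathered}
\mathcal B_1(\lambda)=\mathcal N+(\lambda^{-1}-1)K\mathcal V,\qquad\mathcal B_{j+1}(\lambda)=\mathcal T(\mathcal B_j(\lambda)-I)+\mathcal N,\\
\mathcal B_\infty=(I-\mathcal T)^{-1}(\mathcal N-\mathcal T).
\end{gathered}\tag{13}
$$

**Lemma 1.** *The compact operators $D\mathcal G_{p^\star}$ and $\mathcal T$ have the same nonzero eigenvalues. Let $|\lambda|>4\|W\|_\infty$, and for $n=\infty$ assume that $I-\mathcal T$ is invertible. Then $\lambda$ is in the spectrum of $D\Phi_n$ if and only if $\mathcal B_n(\lambda)\gamma=\lambda\gamma$ for some $\gamma\neq0$. In that case $\lambda$ is an eigenvalue.*

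*Proof.* By (8), $D\mathcal G_{p^\star}=\mathcal SK$, which gives the first claim.

Consider a perturbation $(\rho,A)$ of $(p,\Psi)$ with $\rho=\mathcal M\gamma$. By (10), a pass perturbs the potentials by
$$\gamma^+=K(A-\mathcal S\gamma-\mathcal V\gamma)+\mathcal N\gamma,$$
and it returns $A^+=\mathcal S\gamma^++\mathcal V\gamma$. Starting from $A=\mathcal S\gamma+\lambda^{-1}\mathcal V\gamma$, the $n$th pass thus has $\gamma^+=\mathcal B_n(\lambda)\gamma$. The new density perturbation is $\mathcal M\gamma^+$. If $\gamma^+=\lambda\gamma\ne0$, then $(\rho,A)$ is an eigenvector. It is nonzero because $\mathcal S$ is injective.

Conversely, $D\Phi_n$ is a compact perturbation of $(\rho,A)\mapsto(-2p[W*\rho]_p,0)$. This map has norm at most $4\|W\|_\infty$ when $\rho$ is measured by $\|\rho/p\|_\infty$. So $\lambda$, if in the spectrum, has an eigenvector $(\rho,A)$. The equation
$$\lambda\rho+2p[W*\rho]_p=p[A_1^++A_2^+]_p$$
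can be inverted at each time, and shows that $\rho$ is $C^1$ in time. Hence (8) applies. Denote the perturbation of the potentials in the last pass by $\lambda\gamma$. Then $\rho=\mathcal M\gamma$ and $A=\mathcal S\gamma+\lambda^{-1}\mathcal V\gamma$, and the preceding computation gives $\mathcal B_n(\lambda)\gamma=\lambda\gamma$. ∎

### C. Convergence Analysis

The reaction term depends on a perturbation $a$ through its flux $\varepsilon p\nabla a$. We set
$$\operatorname{Fl}(a)=\varepsilon\int_0^1\!\!\int|\nabla a_t|\,p_t\,dx\,dt.$$

**Lemma 2.** *Let $P$ have the form (3), with $\|U\|_\infty+\|\nabla U\|_\infty\le\delta\le1$. For $a,\hat a\in C(\mathbb T)$, put $Z=a(X_1)+\hat a(X_0)$, $\xi_i=\mathbb E[Z|X_i]$, and*

$$
M=\sum_{i=0,1}\big(\mathbb E|\xi_i|+e^{-1/\sigma^2}\|\xi_i\|_\infty\big).
$$

*Then, with $a_t=\mathbb E[a(X_1)|X_t]$ and $\hat a_t=\mathbb E[\hat a(X_0)|X_t]$,*

$$
\operatorname{Fl}(a)+\operatorname{Fl}(\hat a)\le C\sigma^{1-d}\ell\,M,\qquad\mathbb E|Z|\le C\sigma^{-d}M.\tag{14}
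$$

*Proof.* By time reversal, it suffices to treat $a$. The variable

$$
\zeta=a(X_1)-\mathbb E[a_0(X_0)|X_1]=\xi_1-\mathbb E[\xi_0|X_1]
$$

has mean zero and satisfies $\mathbb E|\zeta|\le M$. The conditional laws of $X_1$ given different values of $X_0$ have density ratios at most $e^{C/\sigma^2}$. Hence $\operatorname{osc}a_0\le(1-e^{-C/\sigma^2})\operatorname{osc}a$, and so

$$
\operatorname{osc}a\le e^{C_1/\sigma^2}M\tag{15}
$$

for some $C_1=C_1(d)$. We may assume $M>0$.

*Step 1: current across a level.* Lift paths to $\mathbb R^d$, with $X_0\in[0,1)^d$. Let $\Lambda$ be the law of $(x,y_1,y_2)$, where $x=X_0$ and $y_1,y_2$ are conditionally independent copies of the lifted endpoint. Its density is a function of $x$ multiplied by

$$
\prod_{i=1,2}f_1(y_i)\exp\Big(-\frac{|x-y_i|^2}{2\sigma^2}-H(x,y_i)\Big),\qquad|H|\le1.
$$

Attach to each triple the interval $I=[\min_ia(y_i),\max_ia(y_i))$, and let $dJ=|I|\,d\Lambda$. By symmetry in $y_1,y_2$, every level $v$ satisfies

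$$
J(v\in I)=2\,\mathbb E\big[\zeta\,\mathbf 1_{a(X_1)>v}\big]\le M.\tag{16}
$$

*Step 2: current through a ball.* For $z\in\mathbb R^d$, let $T$ be the set of triples whose segment $[x+y_1,x+y_2]$ meets the ball $B(z,\sigma)$. We claim that $J(T)\le140M$.

Take $(x,y_1,y_2)$ and $(x',y_1',y_2')$ in $T$. Some convex combinations $\bar y,\bar y'$ of their endpoints satisfy $|x-x'+\bar y-\bar y'|\le2\sigma$. This implies $(x-x')\cdot(\bar y-\bar y')\le\sigma^2$. Thus $(x-x')\cdot(y_i-y_j')\le\sigma^2$ for some $i,j$. Exchanging $y_i$ and $y_j'$ therefore decreases the density of $\Lambda\otimes\Lambda$ by a factor of at most $e^5$.

Suppose $J(T)>140M$. By (16), the distribution of $\min I$ under $J$ has no atom larger than $M$. We can thus choose $v_0<\dots<v_4$ such that each set $T\cap\{\min I\in[v_{k-1},v_k)\}$ has $J$-mass between $31M$ and $33M$. By (16) again, each set
$$T_k=T\cap\{I\subset[v_{k-1},v_k)\}$$
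has mass at least $30M$.

If $v_3-v_2\ge v_2-v_1$, take $(T',T'',v)=(T_2,T_4,v_2)$. Otherwise take $(T_1,T_3,v_1)$. In both cases, intervals $I',I''$ from the two families are separated by a gap that starts at $v$ and has length at least $\min(|I'|,|I''|)$.

After an exchange, both new intervals cover this gap. One of them has length at least $\max(|I'|,|I''|)$. So the product of their lengths is at least $|I'||I''|$. There are four possible exchanges, and each preserves Lebesgue measure. Consequently,

$$
900M^2\le J(T')J(T'')\le4e^5J(v\in I)^2\le4e^5M^2.
$$

Since $4e^5<900$, the claim follows.

*Step 3: total length.* A triple belongs to $T$ for a set of centers $z$ of volume at least $c\sigma^{d-1}(\sigma+|y_1-y_2|)$. Integrating the claim over a bounded set of centers gives

$$
\int(\sigma+|y_1-y_2|)\,|a(y_1)-a(y_2)|\,d\Lambda\le C\sigma^{1-d}M,\tag{17}
$$

at first with the integral restricted to $|y_1|,|y_2|\le r_0$.

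Given the endpoints on $\mathbb T$, the lift has a discrete Gaussian law, up to a bounded factor. For $r_0=r_0(d)$ large, the integral of $\sigma+|y_1-y_2|$ over the remaining triples is thus at most $e^{-C_1/\sigma^2}$. By (15), (17) holds without the restriction. In particular, $\mathbb E|a(X_1)-a_0(X_0)|\le C\sigma^{-d}M$. Since $Z=a(X_1)-a_0(X_0)+\xi_0$, this proves the second bound in (14).

*Step 4: flux.* Given $X_t=z$, the lifted endpoint has density proportional to
$$f_1(y)\exp\Big(-\frac{|y-z|^2}{2\sigma^2(1-t)}-H_t(z,y)\Big).$$
Here $e^{-H_t}$ is the mean of $e^{-\int_t^1U}$ over the Brownian bridge, so $|H_t|,|\nabla_zH_t|\le\delta$. Let $Y,Y'$ be independent copies of the endpoint given $(X_0,X_t)$. Differentiation in $z$ gives

$$
\varepsilon\nabla a_t(X_t)=\frac{\mathbb E\big[(a(Y)-a(Y'))(Y-Y')\,\big|\,X_t\big]}{4(1-t)}+{\rm err}_t.\tag{18}
$$

By Step 3, $\mathbb E|a(Y)-a(Y')|\le C\sigma^{-d}M$. Hence $\mathbb E|{\rm err}_t|\le C\delta\sigma^{2-d}M$.

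Let $P^\circ$ be the law (3) with the same $\hat f_0,f_1$ and with $U$ replaced by zero. Passing to $P^\circ$ changes $\Lambda$ and the law of $(X_0,X_t,Y,Y')$ by factors $e^{O(\delta)}$. It therefore suffices to bound
$$\Xi_t=\mathbb E^\circ\big[|a(Y)-a(Y')|\,|Y-Y'|\big].$$

Put $s=\sigma\sqrt{(1-t)/t}$. Under $P^\circ$,
$$\tilde Y:=\frac{X_t-(1-t)X_0}{t}=Y+s\nu,$$
where $\nu$ is a standard Gaussian independent of $(X_0,Y)$. Let $Y_1,Y_2$ be further endpoints, drawn independently of everything else given $X_0$.

Given $(X_0,\tilde Y)$, the law of $Y'$ is that of $Y_2$ reweighted by a decreasing function of the distance to $\tilde Y$. Such a reweighting cannot increase the mean distance to $\tilde Y$. By symmetry in $Y,Y'$ and the triangle inequality,

$$
\Xi_t\le2\mathbb E^\circ\big[|a(Y)-a(Y_1)||Y-Y'|\big]\le2\mathbb E^\circ\big[|a(Y)-a(Y_1)|\,(2s\sqrt d+|Y-Y_2|)\big].
$$

In any pseudometric, two sides of a triangle are at least half its diameter. For two pseudometrics, some side therefore has this property for both. Applying this to the triangle $Y,Y_1,Y_2$, we get

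$$
\mathbb E^\circ\big[|a(Y)-a(Y_1)||Y-Y_2|\big]\le12\,\mathbb E^\circ\big[|a(Y_1)-a(Y_2)||Y_1-Y_2|\big].
$$

Now (17) yields $\Xi_t\le C\sigma^{1-d}t^{-1/2}M$.

Near $t=1$ we use a second bound. Write $Y-Y'=s(\nu'-\nu)$, where $\nu'=(\tilde Y-Y')/s$ is also a standard Gaussian. Split the expectation at $|\nu|+|\nu'|=C/\sigma$, and use (15) on the tail. This gives $\Xi_t\le Cs\,\sigma^{-d-1}M$. Using the first bound for $t\le1-\sigma^2$ and the second afterwards,

$$
\int_0^1\frac{\Xi_t}{1-t}\,dt\le C\sigma^{1-d}\ell M.\tag{19}
$$

Together with (18), this completes the proof. ∎

**Theorem 1.** *There is $C=C(d,\overline W)$ with the following property. Assume A1–A2 and $\theta:=C\beta\sigma^{1-d}\ell<1$. Then $L<1$, and the spectral radii of $D\mathcal G_{p^\star}$ and $D\Phi_n$, $1\le n\le\infty$, are at most $\theta$. Hence, for each $n$, the algorithm converges geometrically to the unique MFSB if $p^{(0)}$ is close enough to $p^\star$ in $d_H$ and $\Psi^{(0)}$ is close enough to $\Psi^\star$ in $\mathsf E$.*

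*Proof.* For large $C$, we have $\beta\le1$ and $L<1$, and Lemma 2 applies with $\delta=O(\sigma^2\beta)$. From now on we use the auxiliary norm

$$
\|\gamma\|=\int_0^1\big(\|\nabla g_t\|_\infty+\|\nabla\hat g_t\|_\infty\big)dt .
$$

If $b_t=\mathbb E[b_1(X_1)-\int_t^1g\,|X_t]$, Itô's isometry and the Cauchy–Schwarz inequality give

$$
\operatorname{Fl}(b)\le C\sigma\,(\|b_1\|_\infty+\|\gamma\|).\tag{20}
$$

The same holds in reversed time. Apply (20) to the source terms of (11). Apply Lemma 2 to the endpoint terms, for which $M\le C\|\gamma\|$ by (12). We obtain

$$
\operatorname{Fl}(a)+\operatorname{Fl}(\hat a)\le C\sigma^{1-d}\ell\|\gamma\|,\qquad\sup_t\|(\mathcal M\gamma)_t\|_1\le C\sigma^{-d}\|\gamma\|.
$$

Since $\|K(a,\hat a)\|\le C\beta(\operatorname{Fl}(a)+\operatorname{Fl}(\hat a))$, it follows that

$$
\|\mathcal T\|\le C\beta\sigma^{1-d}\ell,\qquad\|\mathcal N\|\le C\beta(1+\sigma^{2-d}),\qquad\|K\mathcal V\|\le C\beta^2\sigma^{2-d}.\tag{21}
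$$

These bounds use only $\beta\le1$, $\delta\le1$ and $L<1$.

Let $\theta_0=\theta/4$. Choose the constant in $\theta$ so that $\|\mathcal T\|,\|\mathcal N\|,4\|W\|_\infty\le\theta_0$ and $\|K\mathcal V\|\le\theta_0^2$, also after complexification. For $|\lambda|>\theta_0$, we then have

$$
\|\mathcal B_1(\lambda)\|\le4\theta_0,\qquad\|\mathcal B_{j+1}(\lambda)\|\le\theta_0\|\mathcal B_j(\lambda)\|+2\theta_0,\qquad\|\mathcal B_\infty\|\le\frac{2\theta_0}{1-\theta_0}.
$$

All these norms are at most $\theta$, so Lemma 1 gives the spectral bounds.

A smooth map whose derivative at a fixed point has spectral radius below one is a local contraction in an equivalent norm. This applies to $\Phi_n$. It also applies to $\mathcal G_p$, uniformly for $p$ near $p^\star$, so the reaction loop converges when $n=\infty$. ∎

In (13), the operator $\mathcal T$ first appears in the second pass. Its absence from the first pass reflects an exact nonlinear cancellation.

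**Theorem 2.** *Assume A1–A2, $\operatorname{osc}W<1$ and $L<1$. From every initial state with $p^{(0)}$ of class $C^1$ in time, the iterates of $\Phi_1$ converge to the unique MFSB. More precisely, $p^{(k)}$, $e^{\psi^{(k)}}$ and $e^{\hat\psi^{(k)}}$ converge geometrically in $d_H$.*

*Proof.* For $k\ge1$, the flow $p^{(k)}\propto f\hat f$ comes from (2) with some potentials $U^k,\hat U^k$. Moreover,
$$\psi^{(k)}-\log f=\hat\psi^{(k)}-\log\hat f=W*p^{(k-1)}.$$
Thus (10) gives

$$
\tfrac12(U^{k+1}+\hat U^{k+1})=\mathcal U(p^{(k)},p^{(k-1)}),\qquad U^{k+1}-\hat U^{k+1}=-2W*\big(p^{(k)}[U^k-\hat U^k]_{p^{(k)}}\big).
$$

For any $g$, the function $p[g]_p$ has integral zero and $L^1$ norm at most $\|g\|_\infty$. Hence
$$\|U^{k+1}-\hat U^{k+1}\|_\infty\le\operatorname{osc}W\,\|U^k-\hat U^k\|_\infty.$$
In particular, the potentials stay bounded.

Compare $p^{(k+1)}$ with the flow whose two potentials both equal $\mathcal U(p^{(k)},p^{(k-1)})$. The Lipschitz property of (2), the bound (5), and the first inequality in the proof of Proposition 1 give

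$$
D(p^{(k+1)},p^\star)\le L\max\{D(p^{(k)},p^\star),D(p^{(k-1)},p^\star)\}+C'(\operatorname{osc}W)^k,
$$

with $C'$ independent of $k$. So $D(p^{(k)},p^\star)\to0$ geometrically. Therefore $U^k,\hat U^k\to\mathcal U(p^\star)$ uniformly at a geometric rate, and the Lipschitz property of (2) finishes the proof. ∎

These results suggest where nesting can fail. By (9), a difference between the two potentials creates mass in one place and removes it in another. To restore the marginals, the Sinkhorn loop sends a current between the two places, and that current enters the next reaction term. We now force it along a route of length about $\sigma^{1-d}$.

## IV. Divergence Examples

**Theorem 3.** *Let $d\ge2$, let $\overline W$ satisfy A1, and fix $n\in\{2,3,\dots,\infty\}$. For every sufficiently small $\sigma$, there are marginals satisfying A2 and*

$$
0<\beta\le C\sigma^{d-1}\ell^{(d+1)/2}
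$$

*such that $L<1$, $\operatorname{osc}W<1$, and the following hold at the unique MFSB.*

1. *$D\mathcal G_{p^\star}$ has a real eigenvalue in $(3/2,5/2)$, and $I-D\mathcal G_{p^\star}$ is invertible.*
2. *$D\Phi_n$ has a real eigenvalue within $1/2$ of $\lambda_n$, where $\lambda_n=2-2^n$ for finite $n$ and $\lambda_\infty=2$.*

*Consequently, the bridge is an unstable fixed point of $\mathcal G_{p^\star}$ and of $\Phi_n$, and neither map is locally contractive in the Hilbert metric. For $\mathcal G_{p^\star}$ and $\Phi_\infty$, the same holds after damping, that is, after replacing the map by $(1-\omega)\,{\rm id}+\omega\,(\text{map})$ for any $\omega\in(0,1]$.*

*Proof.* We write $\tilde O(\sigma^k)$ for a quantity bounded by a constant times $\sigma^k$ times a power of $\ell$. The constant and the power may depend on $n$.

*Step 1: a long path.* Since $\overline W$ is nonconstant, there are $z_+,z_-\in(0,1)^d$ for which $\overline W(z_+-\cdot)-\overline W(z_--\cdot)$ is nonconstant. After relabeling the axes and the two points, its derivative in the direction $e_1$ is positive on a closed axis-parallel cube $\Omega\subset(0,1)^d\setminus\{z_\pm\}$.

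Put $\eta=\sigma^{20d}$ and define $h$ by $e^{-h^2/2\sigma^2}=\eta$, so that $h\asymp\sigma\sqrt\ell$. We build a self-avoiding nearest-neighbor path $x_0,\dots,x_N$ in $2h\mathbb Z^d$, staying a fixed distance from the boundary of the unit cube.

Divide $\Omega$ into $\asymp h^{1-d}$ columns parallel to $e_1$, each a fixed number of lattice sites wide. Order them so that consecutive columns are adjacent. The path crosses the columns alternately in two ways:

- forward along a zigzag, repeating the directions $e_1,e_2,e_1,-e_2$;
- backward along a straight line.

Consecutive crossings are joined in $O(1)$ steps. Another $O(1/h)$ steps join the two ends to points $x_0,x_N$ within $O(h)$ of $z_+,z_-$. Thus $N\le Ch^{-d}\le\sigma^{-d}$.

Set $y_0=x_0$, $y_{N+1}=x_N$, and $y_i=(x_{i-1}+x_i)/2$ for $1\le i\le N$. At an interior vertex $x_i$, the distance $|y_{i+1}-y_i|$ is $2h$ if the path goes straight and $\sqrt2h$ if it turns. With $F=\overline W(x_0-\cdot)-\overline W(x_N-\cdot)$, we have

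$$
F_{\rm turn}:=\sum_{i:\ \text{the path turns at }x_i}\big(F(y_{i+1})-F(y_i)\big)\asymp h^{1-d}.\tag{22}
$$

Indeed, the sum over each zigzag telescopes to a positive number of order one. Straight crossings contribute nothing, and all the joints together contribute $O(h^{2-d})$.

*Step 2: the strength and the marginals.* Consider a signal that takes two equally likely values at distance $\sqrt w$ and is observed in standard Gaussian noise. Let $q$ be the posterior probability of one value, and put $\mathsf e(w)=\mathbb E[q(1-q)]>0$. For this or any other two-point prior, a Gaussian integral gives
$$\mathbb E[q(1-q)]\le\mathbb E\sqrt{q(1-q)}\le e^{-w/8}.$$
Define

$$
\tau(r)=\int_0^1\mathsf e\Big(\frac{r^2t}{1-t}\Big)\frac{dt}{1-t}=\int_0^\infty\frac{\mathsf e(w)}{r^2+w}\,dw.\tag{23}
$$

As $r\to\infty$, $r^2\tau(r)$ has a finite positive limit. Hence $\tau(\sqrt2h/\sigma)-\tau(2h/\sigma)\asymp1/\ell$. We choose

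$$
\beta=\frac{2}{\big(\tau(\sqrt2h/\sigma)-\tau(2h/\sigma)\big)F_{\rm turn}}\asymp\sigma^{d-1}\ell^{(d+1)/2}.\tag{24}
$$

For small $\sigma$, this gives $\beta\le1$, $L<1$ and $\operatorname{osc}W<1$.

Let $\hat f_0$ and $f_1$ be the sums of unit masses at the points $x_i$ and $y_j$, respectively, convolved with the heat kernel of variance $\kappa$. Keep these two functions fixed, and map $p$ to the marginal flow of (3) with $U=\mathcal U(p)$. The normalized law (3) is $1$-Lipschitz in $U$, from the uniform norm to $L^1$. So this map is a contraction by (5).

Take $p_{\rm in},p_{\rm fin}$ to be the endpoints of its fixed point. They satisfy A2, and by Proposition 1 the fixed point is their unique MFSB. Its law $P$ satisfies the hypothesis of Lemma 2 with $\delta=C\sigma^2\beta$. In particular, $N\delta=\tilde O(\sigma)$.

As $\kappa\to0$, the comparison law $P^\circ$ tends to a mixture of Brownian bridges, which we call the *atomic law*. Its unnormalized endpoint weights are:

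- $1$ for $(x_0,y_0)$ and $(x_N,y_{N+1})$;
- $\eta$ for $(x_{i-1},y_i)$ and $(x_i,y_i)$, $1\le i\le N$;
- $O(N\eta^4)$ in total for the other pairs and lifts at any given atom, since their lengths are at least $2h$.

Thus two heavy reservoirs are joined by a light chain. For each $\sigma$, we take $\kappa$ so small that the finitely many limits used below hold with error at most $\eta$.

*Step 3: $\mathcal T$ is almost of rank one.* Choose smooth functions $a^\sharp,\hat a^\sharp$, bounded by $2N/\eta$, with

$$
a^\sharp(y_0)=0,\qquad a^\sharp(y_i)=\frac{2i-1}\eta\ \ (1\le i\le N),\qquad a^\sharp(y_{N+1})=\frac{2N}\eta,\qquad\hat a^\sharp(x_i)=-\frac{2i}\eta.
$$

Choose also a smooth $\chi$ with $|\chi|\le1$, equal to $1$ at $x_0$, to $-1$ at $x_N$, and to $0$ at the other $x_i$. All three functions are taken constant within distance $h/4$ of the listed points.

The variable $Z^\sharp=a^\sharp(X_1)+\hat a^\sharp(X_0)$ vanishes on the two heavy pairs. It equals $1/\eta$ on $(x_{i-1},y_i)$ and $-1/\eta$ on $(x_i,y_i)$. Under the atomic law, its conditional means given $X_0$ and $X_1$ are therefore $\chi(X_0)+O(\eta)$ and $O(\eta)$, and $\mathbb E|Z^\sharp|=O(N)$. Passing from $P^\circ$ to $P$ changes the conditional laws by factors $1+O(\delta)$. Hence

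$$
\mathbb E\big|\mathbb E[Z^\sharp|X_0]-\chi(X_0)\big|+\mathbb E\big|\mathbb E[Z^\sharp|X_1]\big|=O(N\delta+\eta)=\tilde O(\sigma).\tag{25}
$$

For $\gamma=(g,\hat g)$, define

$$
\mu(g)=\frac12\int_0^1\big(g_t(x_0)-g_t(x_N)\big)dt,\qquad m(\gamma)=\mu(g)-\mu(\hat g).
$$

The point $X_0$ lies within $\sigma$ of each of $x_0,x_N$ with probability $1/2+O(\sigma)$. The mean distance from $X_t$ to $X_0$ is $O(\sigma)$. Since $\mathbb E\int_0^1g=0$, it follows that

$$
\mathbb E\Big|\int_0^1g-\mu(g)\chi(X_0)\Big|\le C\sigma\|\gamma\|,
$$

and likewise for $\hat g$. Decompose the variable in (12) as
$$Z=m(\gamma)Z^\sharp+\mu(\hat g)\chi(X_0)+Z^{\rm rem}.$$
By (12) and (25), both conditional means of $Z^{\rm rem}$ are $\tilde O(\sigma)\|\gamma\|$ in $L^1$. They are uniformly bounded by $CN\eta^{-1}\|\gamma\|$. Lemma 2 thus bounds the flux due to $Z^{\rm rem}$ by $\tilde O(\sigma^{2-d})\|\gamma\|$. The term $\mu(\hat g)\chi$ and the source terms of (11) are covered by (20).

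Extend $a^\sharp,\hat a^\sharp$ in time as in Lemma 2, and put $\Gamma=K(a^\sharp,\hat a^\sharp)$. Since $\beta=\tilde O(\sigma^{d-1})$, we conclude that

$$
\|\mathcal T\gamma-m(\gamma)\Gamma\|=\tilde O(\sigma)\|\gamma\|,\qquad\|\Gamma\|=\tilde O(1),\qquad|m(\gamma)|\le C\|\gamma\|.\tag{26}
$$

*Step 4: the gain.* Integration by parts gives

$$
m(\Gamma)=\beta\big(\Theta(a^\sharp)-\Theta(\hat a^\sharp)\big),\qquad\Theta(a):=\varepsilon\iint\nabla F\cdot\nabla a_t\;p_t .
$$

By (18) and (19),

$$
\Theta(a^\sharp)=\int_0^1\frac{\mathbb E^\circ\big[(a^\sharp(Y)-a^\sharp(Y'))\,(Y-Y')\cdot\nabla F(X_t)\big]}{4(1-t)}\,dt+O(\delta\sigma^{1-d}\ell).\tag{27}
$$

For any prior on the endpoint, $\mathbb E^\circ|Y-Y'|^2\le4ds^2$. Dominated convergence therefore lets us pass to the atomic law in (27).

Given $X_0=x_i$, discard all endpoints except $y_i$ and $y_{i+1}$. This changes the law of $(X_t,Y)$, and hence that of $(X_t,Y,Y')$, by $O(N\eta^3)$ in total variation. By the Cauchy–Schwarz inequality, the numerator in (27) changes by at most $C(N/\eta)\,s\,(N\eta^3)^{1/2}$. The total error is $O(N^{3/2}\eta^{1/2})=o(1)$.

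Let $q_t$ be the posterior probability of $y_{i+1}$ given $X_t$. The contribution of $x_i$ to (27) is now

$$
\frac{\Pr(X_0=x_i)\,\big(a^\sharp(y_{i+1})-a^\sharp(y_i)\big)}{2}\int_0^1\frac{\mathbb E\big[q_t(1-q_t)\,(y_{i+1}-y_i)\cdot\nabla F(X_t)\,\big|\,X_0=x_i\big]}{1-t}\,dt.
$$

The parameter $w$ of Step 2 is $r^2t/(1-t)$, where $r=|y_{i+1}-y_i|/\sigma$.

For $0<i<N$, the prefactor is $1+O(N\eta)$. Replacing $(y_{i+1}-y_i)\cdot\nabla F(X_t)$ by $F(y_{i+1})-F(y_i)$ makes a pointwise error of at most $Ch(h+|X_t-x_i|)$. By the Cauchy–Schwarz inequality and $\mathsf e(w)\le e^{-w/8}$, the integrated error is $O(h^2)$. The contribution is thus
$$\tau(r)\big(F(y_{i+1})-F(y_i)\big)+O(h^2).$$

For $i=0,N$, the prefactor is $O(1/\eta)$, and $\mathbb E[q_t(1-q_t)]\le\min(\eta,e^{-w/8})$. Here $\eta=e^{-r^2/2}$, so this minimum has integral $O(\eta)$ against $dw/(r^2+w)$. These two vertices contribute $O(h)$.

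The sum of all increments $F(y_{i+1})-F(y_i)$ telescopes to $O(1)$. Subtracting $\tau(2h/\sigma)$ times this sum leaves only the turns:

$$
\Theta(a^\sharp)=\big(\tau(\sqrt2h/\sigma)-\tau(2h/\sigma)\big)F_{\rm turn}+O(h^{2-d}).
$$

The same calculation applies to $\hat a^\sharp$ in reversed time. The two neighbors $x_{i-1},x_i$ of $y_i$ are always at distance $2h$, while $y_0$ and $y_{N+1}$ have one neighbor each. Therefore

$$
\Theta(\hat a^\sharp)=-\tau(2h/\sigma)\sum_{i=1}^N\big(F(x_i)-F(x_{i-1})\big)+O(h^{2-d})=O(h^{2-d}).
$$

By (24), $m(\Gamma)=2+\tilde O(\sigma)$.

*Step 5: the eigenvalues.* We first work in the completion of $\mathsf E$ under $\|\cdot\|$. The map $\Pi\gamma=m(\gamma)\Gamma/m(\Gamma)$ is a projection of norm $\tilde O(1)$. By (21) and (26),

$$
\mathcal T=2\Pi+\tilde O(\sigma),\qquad\|\mathcal N\|+\|K\mathcal V\|=\tilde O(\sigma).
$$

Since $(I-2\Pi)^2=I$, the operator $I-\mathcal T$ is invertible, with inverse $I-2\Pi+\tilde O(\sigma)$. Now (13) gives

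$$
\mathcal B_n(\lambda)=\lambda_n\Pi+\mathcal R(\lambda),\qquad\|\mathcal R(\lambda)\|=\tilde O(\sigma),
$$

uniformly for real $\lambda$ with $|\lambda-\lambda_n|\le1/2$. Put $\gamma_\lambda=(I-\mathcal R(\lambda)/\lambda)^{-1}\Gamma=\Gamma+\tilde O(\sigma)$. Then

$$
\mathcal B_n(\lambda)\gamma_\lambda-\lambda\gamma_\lambda=\Big(\lambda_n\frac{m(\gamma_\lambda)}{m(\Gamma)}-\lambda\Big)\Gamma .
$$

The scalar on the right is continuous in $\lambda$ and equals $\lambda_n-\lambda+\tilde O(\sigma)$. It therefore vanishes at some $\lambda=\lambda_n+\tilde O(\sigma)$. The same argument gives $\mathcal T$ an eigenvalue $2+\tilde O(\sigma)$.

These eigenvectors belong to $\mathsf E$. Indeed, by (11), (12) and (15), $\mathcal S$ and $\mathcal M$ map the completion boundedly into continuous trajectories. After an integration by parts in $K$, it follows that $\mathcal T$, $K\mathcal V$ and $\mathcal U'(p)\mathcal M$ take values in $C([0,1];C^1)$. The only remaining term in $\mathcal B_n(\lambda)\gamma$ is $(-k,k)$. It acts at each time separately, through an operator of norm $O(\beta)$ that is continuous in $t$. Solving the eigenvalue equation at each time shows that $\gamma\in\mathsf E$.

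Also, $I-\mathcal T$ is injective on $\mathsf E$, and hence invertible there by compactness. Lemma 1 now proves claims 1 and 2.

Finally, a fixed point of a $C^2$ map on a Banach space is Lyapunov unstable if the derivative has spectral radius greater than one [13, Theorem 5.1.5]. Along an eigenvector, the ratio of Hilbert distances after and before a step tends to $|\lambda|>1$, which excludes local contractivity. Damping replaces an eigenvalue $\lambda>1$ by $1+\omega(\lambda-1)>1$. ∎

Let $\beta_n(\sigma)$ be the supremum of the numbers $b$ such that, for all $\beta\le b$ and all marginals satisfying A2, we have $L<1$ and $D\Phi_n$ has spectral radius below one.

**Corollary 1.** *For every $d\ge1$, every $\overline W$ satisfying A1, every $n\in\{2,3,\dots,\infty\}$, and all sufficiently small $\sigma$,*

$$
\frac{c\,\sigma^{d-1}}{\log(1/\sigma)}\ \le\ \beta_n(\sigma)\ \le\ C\sigma^{d-1}\log^{(d+1)/2}(1/\sigma).
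$$

*Proof.* Theorems 1 and 3 cover everything except the upper bound for $d=1$. There, take uniform marginals. Then $p^\star=1$, and $\mathcal G_p(0)=0$ for every $p$. Let $\overline W_j$ be a nonzero Fourier coefficient of $\overline W$ with $j\ne0$. The perturbation $\rho_t(x)=\sin(\pi t)\cos(2\pi jx)$ is an eigenvector with eigenvalue $-2\beta\overline W_j$. Hence $\beta_n(\sigma)\le1/(2|\overline W_j|)$. ∎

In terms of the physical potential $\sigma^2W$, the threshold is $\sigma^{d+1}$ up to logarithms. Theorem 3 shows that, on the torus, no sharpening of the estimates in [1] can extend their contraction conclusions beyond this scale uniformly in the marginals. The failure comes from the nesting: on the very same examples, the single-pass iteration converges globally by Theorem 2.

The marginals in these examples depend on $\sigma$ and are highly concentrated, so they do not determine the threshold for a fixed pair of marginals. The logarithmic gap in Corollary 1 remains open, as does the effect of damping for finite $n\ge2$, where the unstable eigenvalue found above is negative.

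## References

[1] A. Eldesoukey, Y. Chen, and A. Halder, "A generalized Sinkhorn algorithm for mean-field Schrödinger bridge," arXiv:2604.06531, 2026.

[2] J. Backhoff, G. Conforti, I. Gentil, and C. Léonard, "The mean field Schrödinger problem: ergodic behavior, entropy estimates and functional inequalities," *Probab. Theory Related Fields*, vol. 178, pp. 475–530, 2020.

[3] Y. Chen, "Density control of interacting agent systems," *IEEE Trans. Automat. Control*, vol. 69, 2024.

[4] A. Eldesoukey, M. Z. Haider, I. Napolitano, Y. Chen, and A. Halder, "Schrödinger bridges over kinetic swarming models," arXiv:2608.25281, 2026.

[5] A. Eldesoukey, M. Z. Haider, I. Napolitano, Y. Chen, and A. Halder, "Second-order mean-field Schrödinger bridges with partial state information," arXiv:2610.02537, 2026.

[6] D. Inoue, D. Kalise, and M. Laurière, "Nonlocal mean field Schrödinger bridge with learned interactions," arXiv:2606.04265, 2026.

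[7] S. Eckstein and M. Nutz, "Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm," *SIAM J. Math. Anal.*, vol. 54, 2022.

[8] G. Deligiannidis, V. De Bortoli, and A. Doucet, "Quantitative uniform stability of the iterative proportional fitting procedure," *Ann. Appl. Probab.*, vol. 34, 2024.

[9] V. Divol, J. Niles-Weed, and A.-A. Pooladian, "Tight stability bounds for entropic Brenier maps," arXiv:2404.02855, 2024.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[11] G. Carlier, P. Pegon, and L. Tamanini, "Convergence rate of general entropic optimal transport costs," arXiv:2206.03347, 2022.

[12] Y. Chen, T. T. Georgiou, and M. Pavon, "Entropic and displacement interpolation: a computational approach using the Hilbert metric," *SIAM J. Appl. Math.*, vol. 76, 2016.

[13] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics, vol. 840. Springer, 1981.
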